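\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\DLP}{\mathrm{DLP}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\DLPF}{\mathrm{DLP}^{\mathrm{F}}}
\newcommand{\NLPF}{\mathrm{NLP}^{\mathrm{F}}}
\newcommand{\FIN}{\mathsf{FIN}}
\newcommand{\INF}{\mathsf{INF}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\p}[1]{\textup{\textsc{#1}}}
\newcommand{\f}[1]{\mathsf{#1}}

\begin{document}

\title{The Auxiliary Symbols Needed to Eliminate Disjunction under General Stable Model Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

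\begin{abstract}
Under the general stable model semantics, disjunction can be removed from logic programs over infinite structures with the help of auxiliary symbols. This paper determines which symbols are needed. An auxiliary vocabulary suffices for all disjunctive programs over infinite structures if and only if it contains a symbol of arity at least two or two unary functions. Moreover, over infinite structures one binary predicate can replace the disjunctions and all the auxiliary symbols of a program at once. Over finite structures, no bound on the arity suffices: for each $k\ge1$ there is a disjunctive program, with intensional predicates of arity at most one and an extensional predicate of arity $k+1$, whose translation to a normal program needs auxiliary arity exactly $k+1$. No complexity assumption is used for these results. Finally, for $k\ge2$, a program has a normal translation of auxiliary arity at most $k$ over arbitrary structures if and only if it has one over finite structures.
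\end{abstract}

\section{Introduction}

Answer set programming rests on the stable model semantics~\cite{GL}, which has been extended from Herbrand structures to arbitrary ones~\cite{FLL,LZ}. A basic question in this setting is whether a disjunctive program can be replaced by a normal program with the same models. Without auxiliary symbols this is impossible in general~\cite{Zhou}. One therefore asks which auxiliary symbols make it possible.

The strongest answers we know of are three theorems of Zhang and Zhang~\cite{ZZ}. Their Theorem~1 translates each disjunctive program to a normal one over infinite structures. The translation uses nine auxiliary predicates, three of them ternary, and a set of constants that grows with the program. Their Theorem~2 says that, over finite structures and for $n>1$, some disjunctive program with auxiliary predicates of arity at most $n$ has no normal translation with auxiliary symbols of arity less than $2n$. Their Theorem~3 says that all programs are translatable over arbitrary structures if all are translatable over finite ones.

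The aim of this paper is to turn the first of these theorems into an exact classification. The methods also strengthen the other two. In particular, the factor $2$ in the second theorem cannot be the true cost of disjunction: that cost is not bounded by any function of $n$.

There are four main results. First, an auxiliary vocabulary suffices for eliminating disjunction over infinite structures exactly when it contains a symbol of arity at least two or two unary functions (Theorem~\ref{thm:main}). So no auxiliary predicate is necessary (Theorem~\ref{thm:unary}), whereas one unary function with any number of unary predicates and constants is too little. Second, over infinite structures, a disjunctive program with arbitrary auxiliary symbols is equivalent to a normal program whose only auxiliary symbol is one binary predicate (Theorem~\ref{thm:binary}). For this stronger task unary symbols do not suffice. Third, over finite structures, for every $k\ge1$ some program with at most unary intensional predicates, over a vocabulary of arity $k+1$, needs auxiliary arity exactly $k+1$ (Theorem~\ref{thm:finite}). Fourth, from arity two on, each individual program needs the same auxiliary arity over arbitrary structures as over finite ones (Theorem~\ref{thm:arb}).

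\section{Preliminaries}

A {\em vocabulary} is a finite set of predicates and functions, jointly called {\em symbols}. Nullary predicates are {\em propositions} and nullary functions are {\em constants}. The domain of a structure $\A$ is written $A$. We write $\FIN$ and $\INF$ for the classes of finite and of infinite structures, $\equiv_{\mathcal C}$ for equivalence over a class $\mathcal C$, and $[n]$ for $\{1,\dots,n\}$. The axiom of choice is assumed.

\subsection{Logic Programs and Stable Models}

The notation follows~\cite{ZZ}. A {\em disjunctive program} $\Pi$ is a finite set of rules
\[
\zeta_1\wedge\dots\wedge\zeta_m\to\zeta_{m+1}\vee\dots\vee\zeta_n,
\]
with literals in the {\em body} on the left and atoms other than equalities in the {\em head} on the right. It is {\em normal} if no head has more than one atom. Its vocabulary is $\upsilon(\Pi)$. Predicates that occur in heads are {\em intensional}, and the others are {\em extensional}. The unnegated intensional atoms in the body of a rule are its {\em premises}. The remaining body literals form its {\em guard}. A {\em classical model} of $\Pi$ is a model of the universal closures of its rules.

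Let $\Ins(\A)$ be the set of intensional ground atoms $P(\bar a)$ true in $\A$. The {\em reduct} $\Pi^{\A}$ has one ground rule for each rule of $\Pi$ and each assignment satisfying its guard in $\A$; it is obtained by deleting the guard and evaluating all terms. Thus $\A$ is a classical model iff $\Ins(\A)$ is a model of $\Pi^{\A}$. The {\em stable models} of $\Pi$ are the models of the second-order sentence $\SM(\Pi)$ of~\cite{FLL}, in which only the intensional predicates are minimized. The reader may take the following as the definition.

\begin{prop}[\cite{ZZ13}, Proposition 4]\label{prop:reduct}
$\A\models\SM(\Pi)$ iff $\Ins(\A)$ is an inclusion-minimal model of $\Pi^{\A}$.
\end{prop}

A rule with empty head, written $\bot$, is a {\em constraint}. Adding constraints to a program just removes the stable models that violate them. By passing to clause form, any universal sentence can be written as a set of constraints.

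In a sentence $\exists\sigma\SM(\Pi)$ the symbols of $\sigma$ are {\em auxiliary}, and the other symbols of $\Pi$ are {\em visible}. The class $\DLP_n$ consists of these sentences with $\sigma$ a set of predicates of arity $\le n$. In $\DLPF_n$, functions of arity $\le n$ are allowed as well. Omitting $n$ removes the bound, and $\NLP$ in place of $\DLP$ means that $\Pi$ is normal. We write $\Lambda\le_{\mathcal C}\Lambda'$ if each sentence of $\Lambda$ is equivalent over $\mathcal C$ to one of $\Lambda'$, and $\simeq_{\mathcal C}$ if this holds in both directions. A translation never has new visible symbols. It may, however, change which visible predicates are intensional, and our lower bounds allow for this.

\subsection{Derivations}

Let $\Pi$ be normal. An {\em instance} in $\A$ is a pair $(\gamma,\alpha)$, where $\gamma\in\Pi$ is not a constraint and $\alpha$ is an assignment to its variables that satisfies its whole body in $\A$. Let $M_0=\emptyset$, and let $M_{i+1}$ consist of the heads of the instances whose premises lie in $M_i$. A ground atom is {\em derivable} if it lies in some $M_i$, and the least such $i$ is its {\em stage}. If $\A$ is a classical model, the derivable atoms form the least model of $\Pi^{\A}$. Hence:

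\begin{prop}\label{prop:derive}
A structure $\A$ is a stable model of a normal program iff it is a classical model and every atom of $\Ins(\A)$ is derivable.
\end{prop}

\subsection{Two Combinatorial Tools}

Part (a) of the next lemma is due to Sierpi\'nski~\cite{Sie}, and we recall Banach's proof~\cite{Ban}. Part (b) goes back to {\L}o\'s~\cite{Los}. We include the argument because we need terms that do not depend on the operations.

\begin{lem}\label{lem:terms}
\textup{(a)} For all unary operations $f_1,\dots,f_m$ on an infinite set there are unary operations $g,h$ on it with $f_i=h^2g^ihg$ for all $i$.

\textup{(b)} For each finite set of function symbols of positive arity there are terms in one binary symbol $F$, one term per symbol and none of them a variable, such that every interpretation of the symbols on an infinite set is given by these terms for some interpretation of $F$.
\end{lem}

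\begin{proof}
(a) Partition the set $A$ into $A_0,A_1,\dots$, and $A_0$ into $B_1,B_2,\dots$, all of size $|A|$. Let $g$ map each $A_i$ bijectively onto $A_{i+1}$. For $i\ge1$ let $h$ map $A_i$ bijectively onto $B_i$. Then $hg$ is a bijection from $A$ onto $A_0$, and $\delta_i=hg^ihg$ is one from $A$ onto $B_i$. Define $h$ on $B_i$ as $f_i\delta_i^{-1}$ for $i\le m$, and arbitrarily for $i>m$.

(b) Fix an injection $b:A^2\to A$. Every operation of positive arity is a unary operation applied to $b(x_1,b(x_2,\dots))$. Apply (a) to these unary operations, and put
\[
F(x,x)=g(x),\qquad F(g(x),x)=h(x),\qquad F(hg(x),g(y))=b(x,y).
\]
No pair of arguments is used twice, since $g$ and $hg$ are injective with disjoint ranges and $g$ has no fixed point. These equations express $g$, $h$ and $b$ by terms in $F$.
\end{proof}

A variable is {\em critical} for a satisfying assignment of a propositional formula if flipping it falsifies the formula. The satisfiability coding lemma gives the following bound.

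\begin{prop}[Paturi, Pudl\'ak and Zane~\cite{PPZ}]\label{prop:ppz}
A set of clauses with at most $w$ literals each, over $N$ variables, has at most $2^{N-s/w}$ satisfying assignments with $s$ or more critical variables.
\end{prop}

\section{Infinite Structures}

Call a vocabulary $\sigma$ {\em sufficient} if for each disjunctive program $\Pi$ with $\upsilon(\Pi)\cap\sigma=\emptyset$ there is a normal program $\Pi'$ over $\upsilon(\Pi)\cup\sigma$ such that $\SM(\Pi)\equiv_{\INF}\exists\sigma\SM(\Pi')$. This section proves the following classification.

\begin{thm}\label{thm:main}
A vocabulary is sufficient iff it contains a symbol of arity at least two or two unary functions. One fixed program witnesses the insufficiency of all other vocabularies, already over countably infinite structures.
\end{thm}

We give two translations and then the lower bound. The idea of the first translation is to guess, for each true atom, a finite decision tree showing that no smaller model of the reduct omits the atom. Everything about such trees except their finiteness can be checked by constraints. To check finiteness, we label the levels of the trees by true atoms and use the well-foundedness of their derivations.

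Fix a disjunctive program $\Pi$ with set $\tau$ of intensional predicates. Choose $s$ such that all arities in $\tau$ are at most $s$, all variables are among $x_1,\dots,x_s$, and no rule has more than $s$ atoms. All the symbols introduced in the next four steps are new and unary.

\smallskip
1. {\em Names.} Take predicates $\p{name}_P$ for $P\in\tau$, and functions $\f a_1,\dots,\f a_s,\f{pr}$. Let $\p{name}(z)$ be the disjunction of the atoms $\p{name}_P(z)$. For $P$ of arity $m$, let $P[z]$ be $P(\f a_1(z),\dots,\f a_m(z))$. Let $z\rhd P(t_1,\dots,t_m)$, read ``$z$ names $P(\bar t)$'', be $\p{name}_P(z)\wedge\bigwedge_{i\le m}\f a_i(z)=t_i$. We require
\begin{gather}
\neg(\p{name}_P(z)\wedge\p{name}_Q(z))\quad(P\ne Q),\qquad \p{name}_P(z)\to P[z],\label{eq:n1}\\
\p{name}_P(z)\wedge y\rhd P[z]\to y=z,\label{eq:n2}\\
\p{name}(z)\to\p{name}(\f{pr}(z)),\qquad\neg\p{name}(z)\to\f{pr}(z)=z.\label{eq:n3}
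\end{gather}
So a name names exactly one atom, this atom is true, and no atom has two names.

\smallskip
2. {\em Trees.} Take predicates $\p{node},\p{root},\p{pos}$ and $\p{leaf}_\gamma$ for $\gamma\in\Pi$, and functions $\f{rt},\f q,\f{lev},\f{par},\f c_0,\f c_1$. Let $\p{inner}(u)$ be $\p{node}(u)\wedge\bigwedge_\gamma\neg\p{leaf}_\gamma(u)$. For $i=0,1$ we require
\begin{align}
\p{name}(z)\wedge u=\f{rt}(z)&\to\p{node}(u)\wedge\p{root}(u)\wedge\neg\p{pos}(u)\wedge\f q(u)=z,\label{eq:t1}\\
\p{inner}(u)&\to\f q(\f c_0(u))=\f q(\f c_1(u))\wedge\neg\p{pos}(\f c_0(u))\wedge\p{pos}(\f c_1(u)),\label{eq:t2}\\
\p{inner}(u)\wedge v=\f c_i(u)&\to\p{node}(v)\wedge\f{par}(v)=u\notag\\
&\qquad\wedge\f{lev}(v)=\f{pr}(\f{lev}(u))\wedge\f{lev}(v)\ne\f{lev}(u).\label{eq:t3}
\end{align}
Informally, a node $u$ assumes that the atom named by $\f q(u)$ is present in a hypothetical smaller model if $\p{pos}(u)$ holds, and absent from it otherwise.

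\smallskip
3. {\em Links.} Take a predicate $\p{link}$ and functions $\f{lo},\f{hi},\f{up}$. We require
\begin{equation}\label{eq:link}
\begin{aligned}
\p{link}(t)\wedge\f{lo}(t)\ne\f{hi}(t)\to{}&\neg\p{root}(\f{lo}(t))\wedge\p{link}(\f{up}(t))\\
&\wedge\f{lo}(\f{up}(t))=\f{par}(\f{lo}(t))\wedge\f{hi}(\f{up}(t))=\f{hi}(t).
\end{aligned}
\end{equation}
A link $t$ witnesses that $\f{hi}(t)$ lies on the path from the root to $\f{lo}(t)$.

\smallskip
4. {\em Leaves.} Take functions $\f e_1,\dots,\f e_s$. In a rule $\gamma\in\Pi$, substitute $\f a_i(u)$ for each $x_i$. Let $G$ be the resulting guard, $\vartheta_1,\dots,\vartheta_l$ the premises, and $\vartheta_{l+1},\dots,\vartheta_m$ the head atoms. Write $v_j$ for the term $\f{hi}(\f e_j(u))$, and $\lambda_j$ for
$\p{link}(\f e_j(u))\wedge\f{lo}(\f e_j(u))=u\wedge\f q(v_j)\rhd\vartheta_j$. We require
\begin{equation}\label{eq:leaf}
\p{leaf}_\gamma(u)\to G\wedge\bigwedge_{j\le l}\bigl(\lambda_j\wedge\p{pos}(v_j)\bigr)\wedge\bigwedge_{j>l}\bigl(\neg\vartheta_j\vee(\lambda_j\wedge\neg\p{pos}(v_j))\bigr).
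\end{equation}
This says that the assumptions on the path to $u$ violate a rule of the reduct.

\smallskip
Let $\Psi$ be the conjunction of the universal closures of (\ref{eq:n1})--(\ref{eq:leaf}) and of the rules of $\Pi$. Let $\Pi^+$ consist of constraints expressing $\Psi$ and, for all $P,Q\in\tau$, the rules
\begin{align}
\p{name}_P(z)\wedge\f{pr}(z)=z&\to P[z],\label{eq:r1}\\
\p{name}_P(z)\wedge\p{name}_Q(\f{pr}(z))\wedge Q[\f{pr}(z)]&\to P[z].\label{eq:r2}
\end{align}
The new predicates are extensional in $\Pi^+$. For each of them, say $X$, replace every atom $X(t)$ by $f_X(t)=t$, with a new unary function $f_X$. Then list all the new functions as $f_1,f_2,\dots$ and replace $f_i$ by $h^2g^ihg$. Call the result $\Pi^{\mathrm u}$.

\begin{exm}
The program with rules $p\vee q$, $p\to q$ and $q\to p$ has the stable model $\{p,q\}$. The root of the tree for $p$ assumes that $p$ is absent. Its two children decide $q$. The child where $q$ is absent is a leaf for $p\vee q$, and the other is a leaf for $q\to p$. The two levels of this tree are labelled by the names of the two true atoms.\hfill$\Box$
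\end{exm}

\begin{thm}\label{thm:unary}
For every disjunctive program $\Pi$, $\SM(\Pi)\equiv_{\INF}\exists g\exists h\,\SM(\Pi^{\mathrm u})$. The program $\Pi^{\mathrm u}$ is normal, has the same intensional predicates as $\Pi$, and has no new symbols except the unary functions $g$ and $h$.
\end{thm}

For the proof, say that a unary operation {\em terminates} if iterating it from any element reaches a fixed point. A {\em certificate} for an $\upsilon(\Pi)$-structure $\A$ is an expansion of $\A$ in which $\Psi$ holds, every atom of $\Ins(\A)$ has a name, and $\f{pr}$ terminates.

\begin{lem}\label{lem:cert}
Every structure with a certificate is a stable model of $\Pi$. Every infinite stable model of $\Pi$ has a certificate.
\end{lem}

\begin{proof}
Let $\A$ have a certificate, and put $M=\Ins(\A)$. Since $\Psi$ contains the rules of $\Pi$, the set $M$ is a model of $\Pi^{\A}$. Suppose that $M'\subsetneq M$ is another one. Call an element $u$ {\em correct} if $\p{pos}(u)$ holds exactly when $\f q(u)$ names an atom of $M'$. Let $z$ name an atom of $M\setminus M'$. By (\ref{eq:t1}), $u_0=\f{rt}(z)$ is a correct node. As long as $u_i$ is inner, let $u_{i+1}$ be the correct one of $\f c_0(u_i),\f c_1(u_i)$, which exists by (\ref{eq:t2}). By (\ref{eq:t3}) and the termination of $\f{pr}$, this sequence ends in a node $u_d$ that satisfies some $\p{leaf}_\gamma$.

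Every link $t$ with $\f{lo}(t)=u_i$ has $\f{hi}(t)\in\{u_0,\dots,u_i\}$. For $i=0$ this follows from (\ref{eq:link}), as $u_0$ is a root. For $i>0$, either $\f{hi}(t)=u_i$, or induction applies to $\f{up}(t)$, as $\f{par}(u_i)=u_{i-1}$. So in (\ref{eq:leaf}) at $u=u_d$, the element $v_j$ is correct whenever $\lambda_j$ holds. Under the assignment $x_i\mapsto\f a_i(u_d)$, the guard of $\gamma$ is therefore true, all its premises are in $M'$, and none of its head atoms is in $M'$. This contradicts the choice of $M'$. Hence $\A$ is stable.

Now let $\A$ be an infinite stable model and $M=\Ins(\A)$. As $|M|\le|A|$, we can reserve disjoint subsets of $A$ for one name per atom of $M$ and for finitely many nodes and links per atom of $M$. Interpret $\p{name}_P$ and the values of the $\f a_i$ on names accordingly. Choose distinct names $z_i$ for all natural numbers $i<|M|$. Put $\f{pr}(z_{i+1})=z_i$, and let $\f{pr}$ fix all other elements.

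Let $p\in M$. For each rule of $\Pi^{\A}$ whose premises lie in $M$, delete the head atoms outside $M$. By the minimality of $M$, the resulting clauses have no model in which $p$ is false. By compactness, this is already true of finitely many of them. Let $p_0=p,p_1,\dots,p_d$ be distinct atoms of $M$ that include the atoms of these clauses. Then $d<|M|$, so $z_d$ exists.

Build a full binary tree of height $d$, and let $\f{rt}$ send the name of $p$ to its root. At depth $i$, let $\f q$ give the name of $p_i$, and let $\f{lev}$ give $z_{d-i}$. The predicate $\p{pos}$ holds exactly of the $\f c_1$-children. For each node $u$ and each $v$ on the path from the root to $u$, including $u$, take a link with $\f{lo}$-value $u$ and $\f{hi}$-value $v$. If $v\neq u$, its $\f{up}$-value is the link for $(\f{par}(u),v)$. The path to a leaf $u$ assigns truth values to $p_0,\dots,p_d$ and makes $p$ false, so it falsifies one of the chosen clauses. Record the rule and the assignment that produced this clause by $\p{leaf}_\gamma(u)$ and the $\f a_i(u)$. Let the $\f e_j(u)$ be the links to the nodes that decide its atoms. Give all unspecified function values arbitrarily, and let the new predicates hold only where intended. Then (\ref{eq:n1})--(\ref{eq:leaf}) hold, and we have a certificate.
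\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unary}]
We first show that the stable models of $\Pi^+$ are exactly the certificates.

``$\Longrightarrow$'': In a stable model $\Psi$ holds. Each true intensional atom is derived by (\ref{eq:r1}) or (\ref{eq:r2}), so it has a name. Let $z$ name an atom $p$, and take an instance that derives $p$ from atoms of smaller stage. By (\ref{eq:n2}), its variable has the value $z$. So either $\f{pr}(z)=z$, or $\f{pr}(z)$ names an atom of smaller stage. With (\ref{eq:n3}), this shows that $\f{pr}$ terminates.

``$\Longleftarrow$'': By (\ref{eq:n1}), a certificate is a classical model of $\Pi^+$. By (\ref{eq:n3}) and induction on the distance from a name to a fixed point of $\f{pr}$, every named atom is derivable. Now apply Proposition~\ref{prop:derive}.

By Lemma~\ref{lem:cert}, an infinite structure is thus a stable model of $\Pi$ iff it expands to a stable model of $\Pi^+$. Each interpretation of $g,h$ induces an interpretation of the new symbols of $\Pi^+$, under which $\Pi^+$ and $\Pi^{\mathrm u}$ have the same reduct. Every interpretation of those symbols arises in this way, by Lemma~\ref{lem:terms}(a) and because every subset of an infinite set is the set of fixed points of some function. The theorem follows.
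\end{proof}

\begin{cor}\label{cor:same}
$\DLPF_n\simeq_{\INF}\NLPF_n$ for all $n\ge1$.
\end{cor}

The second translation has one binary predicate $R$ as its only auxiliary symbol. It also absorbs the auxiliary symbols of the given program. The complement of $R$ stores a binary function, the derivations of the atoms $R(a,b)$ with $a\ne b$ force this function to be total, and the derivations of the atoms $R(a,a)$ check termination. The set $V$ below is needed only in Section~\ref{sec:arb}.

\begin{thm}\label{thm:binary}
Let $\varphi\in\DLPF$, and let $V$ be any set of visible predicates of $\varphi$. There is a normal program $\Pi^{\mathrm b}$, over the visible symbols of $\varphi$ and one new binary predicate $R$, such that $\varphi\equiv_{\INF}\exists R\,\SM(\Pi^{\mathrm b})$. Its intensional predicates are $R$ and those in $V$, and $\exists R\,\SM(\Pi^{\mathrm b})$ implies $\varphi$ over all structures.
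\end{thm}

\begin{proof}
Let $\varphi=\exists\sigma\SM(\Pi)$. We first reduce all the guessed symbols to one function. With Skolem functions $n_P$, add to $\Psi$ the conjuncts $\forall\bar x(P(\bar x)\to n_P(\bar x)\rhd P(\bar x))$ for $P\in\tau$; they say that true atoms have names. For $P\in V$, add $\forall\bar x(P(\bar x)\leftrightarrow P'(\bar x))$ with a new predicate $P'$. Let $\rho$ consist of $\sigma$ and all the new symbols.

Take a new universally quantified variable $x_0$. Replace each constant $c\in\rho$ by $f_c(x_0)$, and each atom $X(\bar t)$ with $X\in\rho$ by $f_X(x_0,\bar t)=x_0$. A model of the new sentence gives a model of the old one by fixing any value of $x_0$. Conversely, an infinite model of the old sentence gives one of the new sentence. The function $\f{pr}$ is not affected.

Now apply Lemma~\ref{lem:terms}(b) to all the guessed functions. We obtain a universal sentence $\psi$ over $F$ and the visible symbols, a term $\pi(x)$ that stands for $\f{pr}(x)$, and for each $P\in V$ an equation $\varepsilon_P(x_0,\bar x)$ that is equivalent to $P(\bar x)$ under $\psi$. Call an operation $F$ on $A$ {\em good} if $\psi$ holds and $\pi$ terminates. By Lemma~\ref{lem:cert}, a structure with a good operation satisfies $\varphi$, and each infinite model of $\varphi$ has a good operation.

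Next we define the program. Write $x\leadsto y$ for the literal $\neg R(x,y)$, and call such a pair an {\em edge}. We use two conjunctions of literals, with fresh variables $z_i$ at each occurrence:
\begin{align*}
\p{Val}(x,y,v):\quad&z_1\leadsto z_2\leadsto z_3\leadsto z_4\leadsto z_1\ \wedge\ z_1\leadsto x\ \wedge\ z_2\leadsto y\ \wedge\ z_3\leadsto v\\
&\wedge\ x\ne z_2\ \wedge\ y\ne z_3\ \wedge\ v\ne z_4,\\
\p{Gap}(x,y):\quad&z_1\leadsto z_2\leadsto z_3\leadsto z_1\ \wedge\ z_1\leadsto x\ \wedge\ z_2\leadsto y\ \wedge\ x\ne z_2\ \wedge\ y\ne z_3.
\end{align*}
When we speak of them as relations, the $z_i$ are existentially quantified. Take constraints expressing $\psi$, together with
\begin{align}
x\leadsto y\wedge y\leadsto x&\to\bot,\label{eq:b1}\\
\p{Val}(x,y,v)\wedge\p{Val}(x,y,v')\wedge v\ne v'&\to\bot,\label{eq:b2}\\
\left[\begin{aligned}&x\ne y\wedge\p{Gap}(x,y)\wedge\p{Val}(x,y,v_1)\wedge\p{Val}(y,x,v_2)\\&\wedge\p{Val}(x,x,v_3)\wedge\p{Val}(y,y,v_4)\end{aligned}\right]&\to R(x,y),\label{eq:b3}\\
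\pi(x)=x&\to R(x,x),\label{eq:b4}\\
\pi(x)=y\wedge R(y,y)&\to R(x,x),\label{eq:b5}\\
\varepsilon_P(x_0,\bar x)&\to P(\bar x)\quad(P\in V).\label{eq:b6}
\end{align}
While a rule contains a term $F(t,t')$ with no $F$ in $t,t'$, replace this term by a fresh variable $v$ and add $\p{Val}(t,t',v)$ to the body. The result is $\Pi^{\mathrm b}$. If $\p{Val}$ is the graph of an operation $F$, this last step does not change the reduct.

``$\Longleftarrow$'': Take any stable model of $\Pi^{\mathrm b}$. By (\ref{eq:b1}), $R$ is reflexive. The atoms $R(a,a)$ must be derived by (\ref{eq:b4}) and (\ref{eq:b5}), whose bodies now contain $\p{Val}$. So there is an edge, and $|A|\ge2$. For $a\ne b$, one of $R(a,b),R(b,a)$ is true by (\ref{eq:b1}), and only (\ref{eq:b3}) can derive it. Hence $\p{Val}$ gives a value to every pair, and by (\ref{eq:b2}) it is the graph of an operation $F$. The constraints give $\psi$. Induction on the stage of $R(a,a)$ shows that $\pi$ terminates. So $F$ is good and $\varphi$ holds.

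``$\Longrightarrow$'': Let $\A$ be an infinite model of $\varphi$, and let $F$ be good. Identify $A$ with a cardinal $\kappa$. For each $(a,b)\in A^2$ choose a {\em block} $Z_{ab}$ of four elements and a block $Z'_{ab}$ of three elements, all greater than $a$, $b$ and $F(a,b)$, so that all blocks are disjoint. This can be done along an enumeration of $A^2$ of type $\kappa$, since fewer than $\kappa$ elements have been used before each step. The {\em rank} of an element is the least element of its block, or the element itself if it is in no block.

On $Z_{ab}$ put a directed cycle, and add edges from its first three vertices to $a$, $b$ and $F(a,b)$, in this order. If $(a,b)$ is not an edge, put a directed cycle on $Z'_{ab}$, and add edges from its first two vertices to $a$ and $b$. There are no other edges. This defines the edges leaving each element by recursion on rank, because $a$ has smaller rank than the elements of $Z'_{ab}$. Let $R$ be the complement of the set of edges.

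The edges of the cycles preserve rank, and all other edges decrease it. So each closed walk runs along one of the cycles. In particular, (\ref{eq:b1}) holds, and a closed walk of length three or four goes once around a cycle of that length. On each cycle, exactly the last vertex has no edge leaving the cycle; this fixes the starting point $z_1$ in $\p{Val}$ and $\p{Gap}$. Therefore $\p{Val}$ is the graph of $F$, and $\p{Gap}$ equals $R$. It follows that we have a classical model of $\Pi^{\mathrm b}$. The true atoms $R(a,b)$ with $a\ne b$ are derived by (\ref{eq:b3}), and those of $V$ by (\ref{eq:b6}). The atoms $R(a,a)$ are derivable because $\pi$ terminates. So the model is stable.
\end{proof}

\begin{cor}
$\DLPF\simeq_{\INF}\NLP_2$.
\end{cor}

In view of Theorem~\ref{thm:unary}, one might expect a further collapse to unary symbols. There is none.

\begin{prop}\label{prop:pairing}
$\NLP_2\not\le_{\INF}\DLPF_1$.
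\end{prop}

\begin{proof}
Let $l,r$ be unary functions, and let $\chi$ be $\forall x\forall y\exists z(l(z)=x\wedge r(z)=y)$. The rules $Q(l(z),r(z))$ and $\neg Q(x,y)\to\bot$ define $\chi$ in $\NLP_2$. By Corollary~\ref{cor:same}, it remains to refute $\chi\equiv_{\INF}\exists\sigma\SM(\Pi)$ for a normal $\Pi$ whose symbols all have arity at most one.

Assume this equivalence. Then $\Pi$ has a stable model of size $\aleph_2$ in which each pair $(a,b)$ has a unique witness $z_{ab}$. For each true intensional atom, fix an instance deriving it from atoms of smaller stage. Call a set {\em closed} if it is infinite, is closed under all functions and constants, and contains the values of the fixed instance of each true atom whose argument, if any, it contains. By Proposition~\ref{prop:derive}, a closed set induces a stable model. Each element $a$ lies in a countable closed set $C_a$. Since all arities are at most one, unions of closed sets are closed.

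Let $X$ be a set of $\aleph_1$ elements. As $\bigcup_{a\in X}C_a$ has size $\aleph_1$, there is a $b$ such that no $z_{ab}$ lies in this union. As $C_b$ is countable, some $a\in X$ has $z_{ab}\notin C_b$. Then $C_a\cup C_b$ induces an infinite stable model in which $\chi$ fails, a contradiction.
\end{proof}

We turn to the lower bound in Theorem~\ref{thm:main}. It uses the first member of a family of programs $\Theta_k$, $k\ge1$; the other members are needed in the next section. The program $\Theta_k$ uses the saturation technique of~\cite{EG95} to test whether all rows of a $(k+1)$-ary relation have even size.

Its extensional predicates are $P$ of arity $k+1$, the binary $\p{succ}$, and the unary $\p{first}$ and $\p{last}$. Its set $\tau_k$ of intensional predicates consists of a proposition $\p{ok}$ and unary predicates $U_1,\dots,U_k,X_1,\dots,X_k,E_0,E_1$. Write $P^1$ for $P$, $P^0$ for $\neg P$, and $X(\bar x)$ for $X_1(x_1)\wedge\dots\wedge X_k(x_k)$. The program has the three constraints
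\begin{equation}\label{eq:walk}
\begin{gathered}
\p{first}(x)\wedge\p{first}(y)\wedge x\ne y\to\bot,\qquad\p{last}(x)\wedge\p{succ}(x,y)\to\bot,\\
\p{succ}(x,y)\wedge\p{succ}(x,z)\wedge y\ne z\to\bot,
\end{gathered}
\end{equation}
and, for all $i\in[k]$, all $b,c\in\{0,1\}$ and all unary $Q\in\tau_k$, the rules
\begin{align*}
\p{first}(x)&\to U_i(x),\\
U_i(x)\wedge\p{succ}(x,y)&\to X_i(x)\vee U_i(y),\\
U_i(x)\wedge\p{last}(x)&\to X_i(x),\\
\p{first}(y)&\to E_0(y),\\
X(\bar x)\wedge E_b(y)\wedge P^c(\bar x,y)\wedge\p{succ}(y,z)&\to E_{b\oplus c}(z),\\
X(\bar x)\wedge E_b(y)\wedge P^b(\bar x,y)\wedge\p{last}(y)&\to\p{ok},\\
\p{ok}&\to Q(x),\\
\neg\p{ok}&\to\bot.
\end{align*}
Here $\oplus$ is addition modulo two. Informally, the first three rules select a row, and the next three compute its parity.

In a model of (\ref{eq:walk}), the {\em walk} starts at the element in $\p{first}$, if there is one, and follows $\p{succ}$. It is {\em complete} if it meets $\p{last}$. A complete walk is finite and has no repetitions, and only its final element is in $\p{last}$.

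\begin{lem}\label{lem:theta}
A structure is a stable model of $\Theta_k$ iff it satisfies \textup{(\ref{eq:walk})}, all its intensional ground atoms are true, its walk is complete, and for each $k$-tuple $\bar a$ on the walk the number of $d$ on the walk with $P(\bar a,d)$ is even.
\end{lem}

\begin{proof}
The first two conditions describe the classical models. For such a structure, a model of the reduct that contains $\p{ok}$ contains all intensional atoms. So the structure is stable iff each model of the reduct contains $\p{ok}$.

If the walk is not complete, the unary intensional atoms over its elements form a model without $\p{ok}$. Suppose the walk is complete and the row $\bar a$ is odd. Take the atoms $X_i(a_i)$, the atoms $U_i(d)$ for $d$ up to and including $a_i$, and, for each $d$ on the walk, the atom $E_b(d)$, where $b$ is the parity of the part of row $\bar a$ strictly before $d$. These again form a model without $\p{ok}$. Finally, suppose the walk is complete and all rows are even. Each model of the reduct contains atoms $X_1(a_1),\dots,X_k(a_k)$ with $\bar a$ on the walk. Following the row $\bar a$ shows that it contains $\p{ok}$.
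\end{proof}

For each even $n$ fix a domain $A_n\supseteq[n]$, and put $N=n^{k+1}$. For $W\subseteq[n]^{k+1}$, let $\A_W$ be the structure on $A_n$ in which $P=W$, $\p{first}=\{1\}$, $\p{last}=\{n\}$, $\p{succ}=\{(i,i+1):1\le i<n\}$, and all atoms of $\tau_k$ are true. Call $W$ {\em row-even} if $|\{d:(\bar a,d)\in W\}|$ is even for all $\bar a$. By Lemma~\ref{lem:theta}, $\A_W\models\SM(\Theta_k)$ iff $W$ is row-even.

Suppose that $\sigma$ is disjoint from $\upsilon(\Theta_k)$, and that $\Pi$ is a normal program over $\upsilon(\Theta_k)\cup\sigma$ such that, for all even $n$ and all $W$,
\begin{equation}\label{eq:assume}
\A_W\models\exists\sigma\SM(\Pi)\quad\text{iff}\quad W\text{ is row-even}.
\end{equation}
For each row-even $W$, fix an expansion $\B_W$ of $\A_W$ that is a stable model of $\Pi$. Call the $N$ atoms $P(\bar t)$ with $\bar t\in[n]^{k+1}$ the {\em input atoms}, and identify $W$ with a set of them. Read each rule of $\Pi$ under each assignment as a clause, and replace all atoms except the input atoms by their truth values in $\B_W$. After simplification we obtain a set $\Phi_W$ of clauses over the input atoms. A set $W'$ satisfies $\Phi_W$ iff changing $P$ to $W'$ in $\B_W$ gives a classical model of $\Pi$. A {\em support} of $\B_W$ is a set $S$ of input atoms such that all of $\Ins(\B_W)$ can be derived by instances that mention no input atom outside $S$, either positively or negatively.

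\begin{lem}\label{lem:count}
Under \textup{(\ref{eq:assume})}, the following cannot both hold as $n\to\infty$:
\begin{enumerate}
\item[\textup{(i)}] there are $2^{o(N)}$ distinct sets $\Phi_W$;
\item[\textup{(ii)}] $P$ is intensional in $\Pi$, or all $\B_W$ have supports whose sizes are uniformly $o(N)$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume both. Let $W$ be row-even, and let $p\in W$ be non-critical for $W$ in $\Phi_W$. Making $p$ false in $\B_W$ then gives a classical model $\B'$ of $\Pi$.

If $P$ is intensional, it occurs in guards only under negation, so $\Pi^{\B_W}\subseteq\Pi^{\B'}$. Then $\Ins(\B_W)\setminus\{p\}$ is a model of $\Pi^{\B_W}$, contrary to minimality. If $P$ is extensional, $p$ belongs to every support. Otherwise $\B'$ would be stable by Proposition~\ref{prop:derive}, although $W\setminus\{p\}$ is not row-even. In both cases, $W$ has at least $|W|-o(N)$ critical variables in $\Phi_W$.

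There are $2^{N-n^k}$ row-even sets. As $n$ is even, they are closed under complement, so at least half of them have size $\ge N/2$. Let $w\geq1$ bound the number of atoms in a rule of $\Pi$. By (i) and Proposition~\ref{prop:ppz},
\[
2^{N-n^k-1}\le2^{o(N)}\cdot2^{N-(N/2-o(N))/w}.
\]
Since $n^k=o(N)$, this is false for large $n$.
\end{proof}

To apply this lemma, we cut the graph of a unary function into few parts with small boundaries.

\begin{lem}\label{lem:parts}
Let $f:A\to A$, and let $C\subseteq A$ be finite. There are a set $K\supseteq C$ with $|K|\le2|C|$, a partition of $A\setminus K$ into at most $|K|+1$ parts, and for each part $D$ a set $\partial D\subseteq K$ of size at most two, such that $f(a)\ne b$ and $f(b)\ne a$ whenever $a\in D$ and $b\notin D\cup\partial D$.
\end{lem}

\begin{proof}
Let $T$ be the closure of $C$ under $f$, and let $J$ consist of the elements with at least two preimages in $T$. Build $T$ by adding the forward orbits of the elements of $C$ one at a time. Each step adds a finite or infinite path of new elements. Only the image of the last element of this path, if there is one, can acquire a second preimage. Hence $|J|\le|C|$. Put $K=C\cup J$.

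For $c\in K$, let $L_c$ consist of the elements of the sequence $f(c),f^2(c),\dots$ before it first meets $K$. Let $c^+$ be the element at which it does so, if there is one. Each element of $T\setminus K$ has exactly one preimage in $T$, and tracing preimages back leads to $K$. So the sets $L_c$ partition $T\setminus K$. Let $D_c$ consist of $L_c$ and of the elements outside $T$ whose orbits first meet $T$ in $L_c\cup\{c\}$. Let $\partial D_c$ consist of $c$ and, if it exists, $c^+$. The elements whose orbits avoid $T$ form one more part, with empty boundary. Then $f$ maps each part $D$ into $D\cup\partial D$, and each $c\in K$ into $K\cup D_c$. This gives the stated property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
``$\Longleftarrow$'': Two unary functions are sufficient by Theorem~\ref{thm:unary}. A binary function is then sufficient by Lemma~\ref{lem:terms}(b), and a binary predicate is sufficient by Theorem~\ref{thm:binary}. A symbol of larger arity simulates a binary one by repeating its last argument.

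``$\Longrightarrow$'': Let $\sigma$ consist of one unary function $f$ and of any unary predicates, constants and propositions. Suppose that $\Pi$ is normal and $\exists\sigma\SM(\Pi)$ is equivalent to $\SM(\Theta_1)$ over countably infinite structures. Let each $A_n$ be the set of positive integers. Then (\ref{eq:assume}) holds with $k=1$ and $N=n^2$. We obtain a contradiction by proving both conditions of Lemma~\ref{lem:count}.

By adding variables, which does not change any reduct, we may assume that functions and constants occur in $\Pi$ only in body atoms $f(x)=y$ and $c=y$. Each atom now has at most two variables. Let $v$ bound the number of variables in a rule. Apply Lemma~\ref{lem:parts} to $\B_W$, with $C$ consisting of $[n]$ and the values of the constants. Then $|K|=O(n)$, and there are $O(n)$ parts. As $P$ and $\p{succ}$ hold only within $[n]$, we have:
\begin{quote}
$(*)$ If $a\in D$ and $b\notin D\cup\partial D$, each atom of $\Pi$ whose two variables take the values $a$ and $b$ is false.
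\end{quote}

\noindent{\em Claim 1.} There are $2^{O(n\log n)}$ distinct sets $\Phi_W$.

\smallskip
Number the elements of $K$, starting with $[n]$. Record the graph of $f$ within $K$, the constants, the propositions, the unary predicates on $K$, and the boundaries of the parts. This takes $O(n\log n)$ bits. For each part $D$, also record which types over $\partial D$ are realized by tuples from $D$ of length at most $v$. Here a type lists the truth values of all unnested atoms over the tuple and $\partial D$, except the input atoms. This takes $O(1)$ bits per part. An assignment consists of some values in $K$ and of independently chosen tuples from distinct parts. By $(*)$, the values in $K$ and the types of these tuples determine the clause that the assignment contributes. So the record determines $\Phi_W$.

\smallskip
\noindent{\em Claim 2.} If $P$ is extensional in $\Pi$, then $\B_W$ has a support of size $O(n)$.

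\smallskip
Only $O(n)$ true intensional atoms have all their arguments in $K$. For each of them, select an instance deriving it from atoms of smaller stage. Every other true intensional atom has the form $Q(a)$ with $a$ in some part.

Let $D$ be a part. The {\em $D$-profile} of an instance $(\gamma,\alpha)$ consists of $\gamma$, the set $I$ of variables that $\alpha$ maps into $D$, and the restriction of $\alpha$ to the variables that it maps into $\partial D$. A premise is {\em outer} if it has no variable in $I$. For each $D$ and each $D$-profile that occurs, select an instance with this profile for which the largest stage of an outer premise is least; this number is $0$ if there is no outer premise. Each part has at most $|\Pi|\cdot4^v$ profiles. So the set $S$ of input atoms in all the selected instances has size $O(n)$.

Let $(\gamma,\alpha)$ derive $Q(a)$, with $a\in D$, from atoms of smaller stage. Let $(\gamma,\beta)$ be the instance selected for its $D$-profile. Let $\alpha'$ agree with $\alpha$ on $I$ and with $\beta$ elsewhere. Consider an atom of $\gamma$ with variables $x\in I$ and $y\notin I$. If $\alpha(y)\in\partial D$, it gives the same ground atom under $\alpha$ and $\alpha'$. Otherwise it is false under both, by $(*)$. Each other atom gives the same ground atom under $\alpha'$ as under $\alpha$ or as under $\beta$. So $(\gamma,\alpha')$ is an instance with head $Q(a)$.

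Each of its premises is a premise of $(\gamma,\alpha)$ or an outer premise of $(\gamma,\beta)$. By the choice of $\beta$, all of them have smaller stage than $Q(a)$. Its input atoms come from atoms with no variable in $I$, so they occur in $(\gamma,\beta)$ and lie in $S$. By induction on stages, $S$ is a support.

\smallskip
The two claims contradict Lemma~\ref{lem:count}.
\end{proof}

\section{Finite Structures}

Over finite structures, Theorem~2 of~\cite{ZZ} states that $\DLP_n\not\le_{\FIN}\NLPF_{2n-1}$ for $n>1$. In this section the subscript $2n-1$ is replaced by an arbitrary number, and the restriction on $n$ is removed. Note that $\SM(\Theta_k)$ is in $\DLP_0$ and that $\exists\tau_k\SM(\Theta_k)$ is in $\DLP_1$.

For the matching upper bound, let $\Pi_{\mathrm w}$ consist of the constraints (\ref{eq:walk}) and the rules
\begin{gather*}
\p{first}(x)\to\p{on}(x),\qquad\p{on}(x)\wedge\p{succ}(x,y)\to\p{on}(y),\\
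\p{on}(x)\wedge\p{last}(x)\to\p{end},\qquad\neg\p{end}\to\bot.
\end{gather*}
Its stable models are the models of (\ref{eq:walk}) in which the walk is complete, $\p{on}$ is the set of elements of the walk, and $\p{end}$ is true.

\begin{thm}\label{thm:finite}
Let $k\ge1$, and let $\varphi$ be $\SM(\Theta_k)$ or $\exists\tau_k\SM(\Theta_k)$. Over finite structures, $\varphi$ is equivalent to a sentence in $\NLP_{k+1}$, but to no sentence in $\NLPF_k$.
\end{thm}

\begin{proof}
For the upper bound, take new $(k+1)$-ary predicates $H_0,H_1$, and add to $\Pi_{\mathrm w}$, for $b,c\in\{0,1\}$, the rules
\begin{align*}
\p{on}(x_1)\wedge\dots\wedge\p{on}(x_k)\wedge\p{first}(y)&\to H_0(\bar x,y),\\
H_b(\bar x,y)\wedge P^c(\bar x,y)\wedge\p{succ}(y,z)&\to H_{b\oplus c}(\bar x,z),\\
H_b(\bar x,y)\wedge P^{1-b}(\bar x,y)\wedge\p{last}(y)&\to\bot.
\end{align*}
They compute the parities of all rows over the walk and forbid odd ones. By Lemma~\ref{lem:theta}, this program defines $\exists\tau_k\SM(\Theta_k)$ with the auxiliary predicates $\p{on},\p{end},H_0,H_1$. For $\SM(\Theta_k)$, add constraints saying that all atoms of $\tau_k$ are true.

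For the lower bound, suppose that $\varphi\equiv_{\FIN}\exists\sigma\SM(\Pi)$, where $\Pi$ is normal and all symbols of $\sigma$ have arity $\le k$. After renaming, $\sigma$ is disjoint from $\upsilon(\Theta_k)$. By Lemma~\ref{lem:theta}, (\ref{eq:assume}) holds with $A_n=[n]$. The set $\Phi_W$ depends only on the interpretation of $\sigma$ in $\B_W$, and there are $2^{O(n^k\log n)}$ such interpretations. If $P$ is extensional in $\Pi$, then $|\Ins(\B_W)|=O(n^k)$, because $\p{succ}$ has $n-1$ true atoms and all other predicates apart from $P$ have arity $\le k$. For each atom of $\Ins(\B_W)$, choose an instance deriving it from atoms of smaller stage. The input atoms of these instances form a support of size $O(n^k)$. Since $N=n^{k+1}$, this contradicts Lemma~\ref{lem:count}.
\end{proof}

\begin{cor}\label{cor:finite}
$\DLP_n\not\le_{\FIN}\NLPF_k$ for all $n,k\ge0$.
\end{cor}

The separation in~\cite{ZZ} is proved against the class $\Sigma^{1\mathrm F}_{1,k}$ of existential second-order sentences with quantified predicates and functions of arity $\le k$ and an arbitrary first-order part. Ours extends to this class too. We use H{\aa}stad's theorem~\cite{Has} that circuits of constant depth and polynomial size on $N$ inputs have correlation at most $2^{-N/(\log N)^{O(1)}}$ with parity.

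\begin{prop}
$\DLP_1\not\le_{\FIN}\Sigma^{1\mathrm F}_{1,k}$ for all $k\ge1$.
\end{prop}

\begin{proof}
Suppose that a sentence of this class is equivalent to $\exists\tau_k\SM(\Theta_k)$ over finite structures, and let $A_n=[n]$. For each of the $2^{O(n^k\log n)}$ interpretations of its second-order variables, the truth of its first-order part in $\A_W$ is computed from $W$ by a circuit of constant depth and polynomial size. Such a circuit accepts only sets of even size. If it accepts a fraction $\mu$ of all sets, its correlation with parity is $2\mu$, so $\mu\le2^{-N/(\log N)^{O(1)}}$. Together the circuits accept a fraction $2^{-n^k}$. As $N=n^{k+1}$, this is impossible for large $n$.
\end{proof}

\begin{rem}
The program in Theorem~\ref{thm:finite} depends on $k$, and its vocabulary has arity $k+1$. The witness of~\cite{ZZ} for $k=2n-1$ has this arity as well. We do not obtain one program that works for all $k$. Such a program exists iff $\mathrm{NP}\ne\mathrm{coNP}$~\cite[Proposition~5]{ZZ}.
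\end{rem}

\section{Arbitrary Structures}\label{sec:arb}

Theorem~3 of~\cite{ZZ} combines a translation for finite structures with one for infinite structures by means of a finiteness test. With Theorem~\ref{thm:binary}, this idea can be carried out for each program separately and at no cost in arity.

\begin{thm}\label{thm:arb}
Let $k\ge2$ and $\varphi\in\DLPF$. Then $\varphi$ is equivalent to a sentence in $\NLP_k$ over arbitrary structures iff it is equivalent to one over finite structures. The same holds for $\NLPF_k$. Both statements fail for $k=1$.
\end{thm}

\begin{proof}
Only the passage from finite to arbitrary structures needs an argument. Let $\varphi\equiv_{\FIN}\exists\sigma\SM(\Pi)$, with the latter sentence in the class under consideration. Take a copy of $\Pi_{\mathrm w}\cup\{\neg\p{on}(x)\to\bot\}$ in which all predicates are new. It has a stable model on a given domain iff that domain is finite. Let $\Pi_1$ be its union with $\Pi$. The two vocabularies are disjoint, so by Proposition~\ref{prop:derive} a structure expands to a stable model of $\Pi_1$ iff it is a finite model of $\varphi$.

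Let $V$ consist of the visible predicates that are intensional in $\Pi$. Let $\Pi_2$ be the program given by Theorem~\ref{thm:binary} for $\varphi$ and $V$, with $R$ new. Take a new extensional proposition $\p{sw}$. Add $\p{sw}$ to each body in $\Pi_1$, add $\neg\p{sw}$ to each body in $\Pi_2$, and let $\Pi_3$ be the union.

The programs $\Pi_1$ and $\Pi_2$ have the same visible intensional predicates. So, by Proposition~\ref{prop:derive}, the stable models of $\Pi_3$ with $\p{sw}$ true are the stable models of $\Pi_1$ with $R$ empty. Those with $\p{sw}$ false are the stable models of $\Pi_2$ in which the auxiliary intensional predicates of $\Pi_1$ are empty. In either case $\varphi$ holds. Conversely, finite models of $\varphi$ have expansions of the first kind, and infinite ones have expansions of the second kind. All the symbols added to $\sigma$ are predicates of arity at most two, as required.

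For $k=1$, consider the sentence $\chi$ from the proof of Proposition~\ref{prop:pairing}. Over finite structures it says that the domain has one element, so the constraint $x\ne y\to\bot$ defines it. Over infinite structures it is not definable in $\NLPF_1$.
\end{proof}

\section{Conclusion and Related Work}

Table~\ref{tab} collects the comparisons between arity classes that follow from the results above. For each pair of subscripts in the stated range, the answer is unconditional. The last row follows from Corollary~\ref{cor:finite}. Over infinite structures, Theorem~\ref{thm:main} refines the table by counting the symbols as well as their arities. Over finite structures, it remains to understand the cost of disjunction when the visible vocabulary is fixed, for example on graphs.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Class $\mathcal C$ & $\DLP_n\le_{\mathcal C}\NLP_k$ \ $(n,k\ge0)$ & $\DLPF_n\le_{\mathcal C}\NLPF_k$ \ $(n,k\ge1)$\\\hline
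Infinite & iff $k\ge2$ & iff $k\ge2$ or $n=1$\\
Finite & never & never\\
Arbitrary & never & never
\end{tabular}
\caption{Translatability with Bounded Auxiliary Arity}\label{tab}
\end{table}

The closest work is~\cite{ZZ}. The idea of representing finite propositional objects by elements of an infinite domain comes from there. That translation encodes all positive clauses and simulates a fixed point operator on them, whereas ours guesses only the refutations it needs. Coding a structure in one binary relation by graph gadgets is classical~\cite[Section~5.5]{Hod}. The additional point in Theorem~\ref{thm:binary} is that the same relation must support its own derivation. The dividing line in Theorem~\ref{thm:main} is also the one between undecidable and decidable vocabularies for first-order logic with equality~\cite{BGG}, although our proof does not use this fact.

Over finite structures, the separation in~\cite{ZZ} computes the parities of the rows of a relation, combines them into the parity of the whole relation, and appeals to Ajtai's theorem~\cite{Ajt}. Storing the row parities is what requires large arity in that disjunctive program. We ask only that every row be even, so nothing has to be stored, and the resulting property is still dense enough for a counting argument. Counting isolated solutions is the method by which Paturi, Pudl\'ak and Zane~\cite{PPZ} bound depth-three circuits for parity.

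Zhou~\cite{Zhou} separates disjunctive from normal programs without auxiliary predicates, and with them under the assumption $\mathrm{NP}\ne\mathrm{coNP}$. Results on the expressiveness of queries, rather than of model classes, can be found in~\cite{Sch,EG97,EGM}.

\end{document}
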